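\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,enumerate,fullpage}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{theorem*}{Theorem}
\newtheorem*{question*}{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{example*}{Example}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CB}{\mathcal{B}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
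\title{Barron Approximation of Second-Order Elliptic PDEs\\ with Extensive Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study second-order elliptic PDEs on $\T^d$ whose coefficients have bounded spectral Barron norm \emph{per coordinate}, as they do for systems of interacting particles. No smallness is assumed. Under detailed balance, a two-layer cosine network with $\exp(C\log^2(1/\eps))$ neurons approximates the solution to accuracy $\eps$ in the energy norm. The constant $C$ is independent of $d$, at every temperature. We prove that the exponent $2$ is optimal. We also prove that an arbitrarily weak violation of detailed balance raises the worst-case width to $\exp(\eps^{-\Theta(1)})$.
\end{abstract}

\section{Introduction}

High-dimensional partial differential equations (PDEs) often describe many interacting particles, with one variable for each degree of freedom. Grid-based methods for such equations have a cost exponential in the dimension $d$, which is known as the \emph{curse of dimensionality} (CoD). One alternative is to represent the solution by a two-layer neural network
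\begin{equation}\label{eq:net}
u_n(x)=\sum_{k=1}^n a_k\cos(w_k\cdot x+t_k),\qquad a_k,t_k\in\R,\quad w_k\in\R^d .
\end{equation}
By Barron's theorem~\cite{Barron}, accuracy $\eps$ is reached with $O(\eps^{-2})$ neurons when a weighted $L^1$ norm of the Fourier transform, the spectral Barron norm, is bounded.

Chen, Huang, Yang and Zhou~\cite{CHYZ} proved such a bound on $\R^d$ for solutions of
\begin{equation}\label{eq:PDE}
-\nabla\cdot(A(x)\nabla u)+b(x)\cdot\nabla u+c(x)u=f(x).
\end{equation}
Their constant is independent of $d$ when the Barron norms of the variable parts of $a_{ij}$, $b_i$ and $c$, \emph{summed over all indices}, stay below the coercivity constant. A typical coordinate then feels a variable force of size $O(1/d)$. In a particle system every coordinate feels a force of order one, and the sum is of order $d$. We call such coefficients \emph{extensive}. They can produce phase transitions, so a perturbation of the constant-coefficient equation cannot be expected to describe them.

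\begin{question*}
Do two-layer networks avoid the CoD for elliptic PDEs with extensive coefficients of arbitrary strength? If so, how many neurons are needed?
\end{question*}

\subsection*{Our Contribution}
We answer this question on the torus $\T^d=(\R/2\pi\mathbb Z)^d$. The answer depends on \emph{detailed balance}, that is, on whether $b=A\nabla H$ for some energy $H$. Errors are measured with respect to the invariant measure $\mu$ of the underlying diffusion. The precise statements are Theorems~\ref{thm:upper}--\ref{thm:nonrev}.

\begin{theorem*}[Informal version]
Suppose that the coefficients of~\eqref{eq:PDE} have bounded Barron norm per coordinate, in the sense of Assumption~\ref{assum}. For any sufficiently large value of that bound, the number of neurons needed for accuracy $\eps$, in the worst case over all dimensions, is
\[
\exp\bigl((\log(1/\eps))^{2+o(1)}\bigr)\qquad\text{under detailed balance.}
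\]
For $A=I$ without detailed balance it is $\exp(\eps^{-\Theta(1)})$, however weak the non-gradient part of the drift is required to be.
\end{theorem*}

The upper bound needs no spectral gap, decay of correlations, convexity or lattice geometry. The lower bounds allow arbitrary real parameters in~\eqref{eq:net}. They also show that, for extensive coefficients, no dimension-independent Barron estimate holds without a restriction such as smallness.

\begin{example*}
Let $(J_{ij})$ be any real symmetric matrix with $\max_i\sum_j|J_{ij}|\le\beta$, and consider
\[
-\Delta u+\sum_{i,j=1}^dJ_{ij}\sin(x_i-x_j)\,\partial_iu+u=\cos(x_1-x_2)\quad\text{on }\T^d.
\]
This is the resolvent equation for the Langevin dynamics of the XY model. It includes ferromagnets and spin glasses on every graph of bounded degree, and the mean-field ferromagnet. For these models a summed smallness condition forces $\beta=O(1/d)$. Our result gives $H^1(\mu)$ accuracy $\eps$ with $\exp(C_\beta\log^2(1/\eps))$ neurons, for every $\beta$ and every $d$.
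\end{example*}

\subsection*{Related Works}
Barron regularity for Schr\"odinger equations on $\R^d$ was proved in~\cite{CLLZ}. Small variable leading coefficients are treated in~\cite{CLT,CHYZ}, periodic spaces in~\cite{CLTper}, and parabolic equations with large variable diffusion in~\cite{JW}. The works~\cite{CLL,MLLR,CH} construct approximate solutions by iteration. For linear equations they obtain widths such as $(d/\eps)^{C|\log\eps|}$ and $d^{C|\log\eps|}$, using coercivity with respect to Lebesgue measure. Writing~\eqref{eq:PDE} in symmetric form gives the coefficient $e^{-H}A$, whose contrast is in general exponential in $d$ for extensive $H$. We know of no earlier dimension-independent width bound for general extensive drifts of arbitrary strength.

Several of our tools come from elsewhere. Absolutely convergent Fourier series were used for spin systems by Holley and Stroock~\cite{HS}, and time-dependent weights go back to Ovsyannikov~\cite{Ov}. Leaving a perturbative region by a conformal map is the idea of Barvinok's interpolation method~\cite{Barv}. Wild and Alhambra~\cite{WA} applied it to quantum dynamics, and Theorem~\ref{thm:nonrev}(1) adapts their argument. Holomorphic dependence on coefficients is used in~\cite{CGHL} for the Barron regularity of parameter-to-solution maps. Our lower bounds draw on Bennett's Brownian computer~\cite{Ben}, von Neumann's redundant gates~\cite{vN}, the inner-product function of circuit complexity~\cite{HMPST}, and the Chebyshev acceleration of reversible dynamics~\cite{Carne}.

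\subsection*{Organization of the Paper}
\begin{itemize}
\item Section~\ref{sec:main} contains the assumptions, the results and a sketch of the arguments.
\item Section~\ref{sec:upper} proves the upper bounds.
\item Section~\ref{sec:lower} proves the lower bounds.
\item Appendix~\ref{app} checks the assumptions for several models.
\end{itemize}

\section{Main Results and Outline of the Proof}\label{sec:main}

We write $g(x)=\sum_{\xi\in\mathbb Z^d}\widehat g(\xi)e^{i\xi\cdot x}$, and $|\xi|_0$ denotes the number of nonzero entries of $\xi$. The letter $C$ stands for positive absolute constants, which may change from line to line.

\begin{definition}
The \emph{spectral Barron norm} of order $s\ge0$ and the \emph{interaction norm} of $g$ are
\[
\|g\|_{\CB^s}=\sum_\xi|\widehat g(\xi)|(1+|\xi|^2)^{s/2},\qquad
\|g\|_*=\sum_\xi|\widehat g(\xi)|\,e^{|\xi|_0}.
\]
\end{definition}

If $g$ is a sum of terms with at most $r$ variables each, then $\|g\|_*\le e^r\|g\|_{\CB^0}$. For $r$-body interactions the interaction norm is therefore equivalent to the Barron norm of order zero.

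\begin{assumption}\label{assum}
The data in~\eqref{eq:PDE} are real and smooth on $\T^d$, and the following hold for some $K\ge1$.
\begin{enumerate}
\item[(A1)] The matrix $A=(a_{ij})$ is symmetric, $A\ge I$, and $c\ge1$.
\item[(A2)] The drift is $b=A\nabla H+v$, where $\nabla\cdot(e^{-H}v)=0$.
\item[(A3)] We have $\|c\|_*\le K$ and $\|f\|_*\le1$. For each single index $i$,
\[
\sum_{j=1}^d\bigl(\|a_{ij}\|_*+\|\partial_ja_{ij}\|_*\bigr)\le K,\qquad
\|\partial_iH\|_*\le K,\qquad \|v_i\|_*\le K.
\]
\end{enumerate}
\emph{Detailed balance} means that $v=0$.
\end{assumption}

\begin{remark}
Condition (A1) is a normalization of uniform ellipticity and positivity of $c$. Every smooth drift has a decomposition (A2), in which $e^{-H}$ is the invariant density of the diffusion. The quantitative hypothesis is (A3). Smoothness serves only to justify computations, and no bound depends on it.
\end{remark}

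Let $\mu$ be the probability measure proportional to $e^{-H}\dd x$. We write $\E$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for its expectation, $L^2$ inner product and $L^2$ norm. Set $H^0(\mu)=L^2(\mu)$ and $\|g\|_{H^1(\mu)}^2=\|g\|^2+\|\nabla g\|^2$. Under detailed balance the latter is equivalent to the energy norm of~\eqref{eq:PDE}, with constants depending only on $K$.

The equation has a unique solution $u$, which is smooth. Identifying $\T^d$ with $[-\pi,\pi)^d$, define
\[
n_s(u,\eps)=\min\bigl\{n:\ \|u-u_n\|_{H^s(\mu)}\le\eps\text{ for some }u_n\text{ of the form~\eqref{eq:net}}\bigr\},\qquad s=0,1.
\]
Clearly $n_0\le n_1$. Throughout, $0<\eps\le1/2$.

\begin{theorem}\label{thm:upper}
Suppose that Assumption~\ref{assum} holds with $v=0$. Then, in every dimension,
\[
n_1(u,\eps)\le\exp\bigl(CK^3\log^2(K/\eps)\bigr).
\]
\end{theorem}

The exponent $2$ cannot be lowered. In particular, no polynomial bound holds.

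\begin{theorem}\label{thm:lower}
There is an absolute constant $K_0$ with the following property. For every sufficiently small $\eps$ there is an equation in dimension $d\le\log^2(1/\eps)$ that satisfies Assumption~\ref{assum} with $K=K_0$, $A=I$, $v=0$ and constant $c\in[1,2]$, and for which
\[
n_0(u,\eps)\ge\exp\left(\frac{\log^2(1/\eps)}{C(\log\log(1/\eps))^6}\right).
\]
\end{theorem}

Without detailed balance the CoD returns.

\begin{theorem}\label{thm:nonrev}
\begin{enumerate}[(1)]
\item If Assumption~\ref{assum} holds with $A=I$, then $n_0(u,\eps)\le\exp(\eps^{-CK^3})$.
\item There is an absolute constant $K_0$ with the following property. For every $\gamma\in(0,1/2]$ and $\eps<\eps_0(\gamma)$ there is an equation in dimension $d\le\eps^{-3}$ that satisfies Assumption~\ref{assum} with $K=K_0$, $A=I$, $c=1$ and $\max_i\|v_i\|_*\le K_0\gamma$, and for which
\[
n_0(u,\eps)\ge\exp\bigl(\eps^{-\gamma/C}\bigr).
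\]
\end{enumerate}
\end{theorem}

For comparison we record two simpler regimes in which the width is polynomial. Part (1) is the perturbation argument of~\cite{CHYZ}, with the sum over coordinates replaced by a maximum.

\begin{proposition}\label{prop:easy}
\begin{enumerate}[(1)]
\item Suppose that $\kappa<1$, that $\|c-1\|_{\CB^0}\le\kappa$, and that $A$ is symmetric with
\[
\sum_j\bigl(\|a_{ij}-\delta_{ij}\|_{\CB^0}+\|\partial_ja_{ij}\|_{\CB^0}\bigr)+\|b_i\|_{\CB^0}\le\kappa\quad\text{for every }i.
\]
Then~\eqref{eq:PDE} has a unique solution in $\CB^2$, and $\|u\|_{\CB^2}\le(1-\kappa)^{-1}\|f\|_{\CB^0}$. Complex coefficients are allowed.
\item If Assumption~\ref{assum} holds with $H=0$ and $v=0$, then $n_1(u,\eps)\le(K/\eps)^{CK}$.
\end{enumerate}
\end{proposition}

The proof of Theorem~\ref{thm:upper} has three steps.
\begin{enumerate}[Step 1.]
\item The parabolic flow obeys a dimension-independent Barron estimate for a short time, during which the weight $e^{|\xi|_0}$ is used up.
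\item Up to an error $\eps$, the solution depends only on the flow until time $T\approx\log(1/\eps)$. We join this flow to one covered by Step~1 through a complex parameter. Detailed balance gives an $H^1(\mu)$ bound on a whole half-plane of parameters.
\item We map the half-plane to a disc and truncate the Taylor series at degree $O(T\log(1/\eps))$. Step~2 controls the error, and Step~1 controls the Barron norm.
\end{enumerate}

The lower bounds use ordered mean-field phases as nearly noiseless variables. For Theorem~\ref{thm:lower} we build a Gibbs measure that evaluates a Boolean formula in $2m$ inputs whenever a diffusing clock is in the ``on'' position. The clock turns in time about $m$, up to logarithms. When it is ``off'', predicting the output requires $e^{m/C}$ neurons. Chebyshev polynomials show that resolvents known to accuracy about $e^{-\sqrt m}$ already determine this prediction. For Theorem~\ref{thm:nonrev}(2), a hyperbolic flow reads the same function of the inputs in time $O(\gamma^{-1}\log m)$.

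\begin{remark}
Consider a network with a fixed Lipschitz activation, $n$ neurons, and parameters bounded by $B\ge1$. By Jackson's theorem applied to the activation, it is uniformly within $\eps/2$ of a cosine network with $O(dn^2B^2/\eps)$ neurons. Both lower bounds therefore hold for $\max\{n,B\}$ at accuracy $\eps/2$, with different constants. This covers the ReLU activation.
\end{remark}

\section{Proof of the Upper Bounds}\label{sec:upper}

\subsection{Basic Estimates in Spectral Barron Spaces}

We have $\|g\|_{L^\infty}\le\|g\|_{\CB^0}\le\|g\|_*$. Since $|\xi+\eta|_0\le|\xi|_0+|\eta|_0$, we also have
\begin{equation}\label{eq:alg}
\|gh\|_*\le\|g\|_*\|h\|_*,\qquad \|e^{ig}\|_*\le e^{\|g\|_*}.
\end{equation}
Write~\eqref{eq:PDE} as $(1+L)u=f$, where $L=-\nabla\cdot A\nabla+b\cdot\nabla+c-1$. By (A2),
\begin{equation}\label{eq:form}
\langle Lg,h\rangle=\E\bigl[A\nabla g\cdot\nabla\bar h+(c-1)g\bar h\bigr]+\langle v\cdot\nabla g,h\rangle,
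\end{equation}
and $v\cdot\nabla$ is skew-symmetric on $L^2(\mu)$. Hence $e^{-tL}$ is a contraction on $L^2(\mu)$, and $\|(1+L)^{-1}g\|_{H^1(\mu)}\le\|g\|$. Set
\[
T=\log(2/\eps)>1,\qquad u_T=\int_0^Te^{-t}e^{-tL}f\dd t=\int_0^1Te^{-Tt}e^{-tTL}f\dd t.
\]
Since $u-u_T=e^{-T}(1+L)^{-1}e^{-TL}f$, we obtain
\begin{equation}\label{eq:tail}
\|u-u_T\|_{H^1(\mu)}\le\eps/2.
\end{equation}

\begin{lemma}[Short-time estimate]\label{lem:short}
Let $0<\tau\le1$ and $\CL=-\tau\Delta+\CP$, where
\[
\CP=-\sum_{i,j}e_{ij}\partial_i\partial_j+\sum_i\beta_i\partial_i+w
\]
has smooth complex coefficients and $e_{ij}=e_{ji}$. Suppose that, for every $i$,
\[
\sum_j\|e_{ij}\|_*\le\tau/4,\qquad\|\beta_i\|_*\le\sqrt\tau,\qquad\|w\|_*\le1.
\]
If $f$ is smooth and $\|f\|_*\le1$, then $g(t)=e^{-t\CL}f$ satisfies
\[
\sup_{0\le t\le1}\|g(t)\|_{\CB^0}\le e,\qquad\int_0^1\|g(t)\|_{\CB^2}\dd t\le9/\tau.
\]
\end{lemma}

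\begin{proof}
The operator $\CL$ is strongly elliptic, so $g$ is smooth on $[0,1]\times\T^d$. Let $W_t(\xi)=e^{(1-t)(|\xi|_0+1)}$. For $0\le t\le1$ we have $W_t\ge1$ and $W_t(\xi+\eta)\le W_t(\xi)e^{|\eta|_0}$. Using $2|\xi_i\xi_j|\le\xi_i^2+\xi_j^2$, we get
\begin{align*}
\sum_\xi W_t|\widehat{\CP g}|
&\le\sum_\xi W_t|\widehat g|\Bigl(\frac\tau4|\xi|^2+\sqrt\tau\sum_i|\xi_i|+1\Bigr)
\le\sum_\xi W_t|\widehat g|\Bigl(\frac\tau2|\xi|^2+|\xi|_0+1\Bigr).
\end{align*}
The last step applies $\sqrt\tau|\xi_i|\le\tau\xi_i^2/4+1$ to the nonzero entries of $\xi$ only.

Now $\partial_tW_t=-(|\xi|_0+1)W_t$, and $\partial_t|\widehat g|\le-\tau|\xi|^2|\widehat g|+|\widehat{\CP g}|$ for almost every $t$. For fixed $d$ the weight is bounded, so all sums converge uniformly. Summing and integrating gives
\[
\sum_\xi W_t|\widehat g(t)|+\frac\tau2\int_0^t\sum_\xi W_{t'}|\xi|^2|\widehat g(t')|\dd t'\le\sum_\xi W_0|\widehat f|\le e.
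\]
Both claims follow, since $e+2e/\tau\le9/\tau$.
\end{proof}

\begin{lemma}[Continuation]\label{lem:cont}
Let $s\in\{0,1\}$, $M\ge1$ and $0<\delta\le1$. Let $G$ be a holomorphic map from the unit disc to $H^s(\mu)$ such that
\[
\|G(\zeta)\|_{H^s(\mu)}\le M\quad(|\zeta|<1),\qquad\|G(\zeta)\|_{\CB^s}\le M\quad(|\zeta|=1/3).
\]
If $0\le\zeta_*\le1-\delta$ and $G(\zeta_*)$ is real-valued, then
\[
n_s(G(\zeta_*),\eps)\le\bigl(2M/(\delta\eps)\bigr)^{8/\delta}.
\]
\end{lemma}

\begin{proof}
Write $G(\zeta)=\sum_jG_j\zeta^j$. Cauchy's estimate gives $\|G_j\|_{H^s(\mu)}\le M$. Each Fourier coefficient is a continuous functional on $H^s(\mu)$. Applying Cauchy's formula on $|\zeta|=1/3$ to each of them and summing gives $\|G_j\|_{\CB^s}\le3^jM$.

Put $Q=2M/(\delta\eps)$, $k=\lceil\delta^{-1}\log Q\rceil$ and $g=\Re\sum_{j<k}G_j\zeta_*^j$. Then
\[
\|G(\zeta_*)-g\|_{H^s(\mu)}\le Me^{-\delta k}/\delta\le\eps/2,\qquad\|g\|_{\CB^s}\le3^kM.
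\]
We finish with the sampling argument of~\cite{Barron}. The function $g$ is a countable convex combination of the functions $\|g\|_{\CB^s}(1+|\xi|^2)^{-s/2}\cos(\xi\cdot x+\arg\widehat g(\xi))$. Each has $H^s(\mu)$ norm at most $\|g\|_{\CB^s}$. An average of $n$ independent samples therefore has mean squared error at most $\|g\|_{\CB^s}^2/n$. It suffices to take $n=\lceil4\cdot9^kM^2\eps^{-2}\rceil\le Q^{8/\delta}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}, Theorem~\ref{thm:nonrev}(1) and Proposition~\ref{prop:easy}}

Fix
\[
\tau=\frac1{9K^2},\qquad\theta=\frac{\tau}{16K},\qquad M=\frac{9T}\tau.
\]

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
Let $L_0=-\Delta+\nabla H\cdot\nabla$. For $\Re z>0$ define
\[
\CL(z)=\tau L_0+z\Bigl(L-\frac\tau TL_0\Bigr),\qquad F(z)=\int_0^1Te^{-Tt}e^{-t\CL(z)}f\dd t.
\]
Then $\CL(T)=TL$, so $F(T)=u_T$.

\medskip\noindent\textbf{The bound on the half-plane.}
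Since $v=0$ and $A\ge I$, formula~\eqref{eq:form} shows that $L-(\tau/T)L_0$ is symmetric and nonnegative. Therefore
\[
\Re\langle\CL(z)g,g\rangle\ge\tau\|\nabla g\|^2\qquad\text{whenever }\Re z>0.
\]
For $g(t)=e^{-t\CL(z)}f$, the energy identity gives $\|g(t)\|\le1$ and $2\tau\int_0^1\|\nabla g\|^2\dd t\le1$. Hence
\[
\|F(z)\|_{H^1(\mu)}\le T\bigl(1+(2\tau)^{-1/2}\bigr)\le M.
\]
The forms of $\CL(z)$ are closed and sectorial on the common domain $H^1(\mu)$, and they are affine in $z$. Thus $e^{-t\CL(z)}f$ is holomorphic in $z$ with values in $L^2(\mu)$; see~\cite[VII.4 and IX.2]{Kato}. So is $F$. Being bounded in $H^1(\mu)$, it is holomorphic in that space too.

\medskip\noindent\textbf{The bound near the origin.}
Suppose in addition that $|z|\le2\theta=\tau/(8K)$. In the notation of Lemma~\ref{lem:short}, the coefficients of $\CL(z)$ are
\[
e_{ij}=z\Bigl(a_{ij}-\frac\tau T\delta_{ij}\Bigr),\qquad
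\beta_i=\tau\Bigl(1-\frac zT\Bigr)\partial_iH+z\Bigl(b_i-\sum_j\partial_ja_{ij}\Bigr),\qquad w=z(c-1).
\]
By (A3) and~\eqref{eq:alg}, $\|b_i\|_*\le K^2$. Consequently,
\[
\sum_j\|e_{ij}\|_*\le2K|z|\le\frac\tau4,\qquad
\|\beta_i\|_*\le2K\tau+2K^2|z|\le3K\tau=\sqrt\tau,\qquad\|w\|_*\le1.
\]
Lemma~\ref{lem:short} gives $\|F(z)\|_{\CB^2}\le M$.

\medskip\noindent\textbf{Conclusion.}
Let $G(\zeta)=F\bigl(\theta\frac{1+\zeta}{1-\zeta}\bigr)$. The argument of $F$ has positive real part for $|\zeta|<1$, and modulus at most $2\theta$ for $|\zeta|=1/3$. It equals $T$ at
\[
\zeta_*=\frac{T-\theta}{T+\theta}\le1-\frac\theta T.
\]
Lemma~\ref{lem:cont} with $\delta=\theta/T$ and accuracy $\eps/2$, together with~\eqref{eq:tail}, yields
\[
\log n_1(u,\eps)\le\frac{8T}\theta\log\frac{4MT}{\theta\eps}\le CK^3\log^2(K/\eps).\qedhere
\]
\end{proof}

\begin{remark}
For any $T\ge1$, the same proof applies with $F(z)=e^{-\CL(z)}f$, $s=0$ and $M=e$. It gives $n_0(e^{-TL}f,\eps)\le(KT/\eps)^{CK^3T}$. At a fixed time, the reversible Kolmogorov equation therefore has polynomial, dimension-independent width.
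\end{remark}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:nonrev}(1)}]
Now take $\CL(z)=(\tau+z)L$ and define $F$ as before, so that $F(T-\tau)=u_T$. Since $L$ is a lower-order perturbation of $-\Delta$, its semigroup is holomorphic on the right half-plane. Hence $F$ is holomorphic for $\Re z>-\tau$.

For $|z|\le2\theta$, Lemma~\ref{lem:short} applies with $e_{ij}=z\delta_{ij}$, $\beta_i=(\tau+z)b_i$ and $w=(\tau+z)(c-1)$, because $\|b_i\|_*\le2K$. Thus $\|F(z)\|_{\CB^0}\le e$. If $z=t'+z'$ with $t'\ge0$ and $|z'|\le2\theta$, then $e^{-t\CL(z)}=e^{-tt'L}e^{-t\CL(z')}$, and so $\|F(z)\|\le e$.

The map $z(\zeta)=-\theta\log(1-\zeta)$ takes values of this form on the unit disc, and $|z(\zeta)|\le2\theta$ for $|\zeta|=1/3$. It equals $T-\tau$ at a point $\zeta_*\in[0,1-e^{-T/\theta}]$. Lemma~\ref{lem:cont} with $s=0$ and $\delta=e^{-T/\theta}$, together with~\eqref{eq:tail}, proves the claim.
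\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:easy}}]
(1) Write the operator in~\eqref{eq:PDE} as $1-\Delta+\CP$. Integers satisfy $|\xi_i|\le\xi_i^2$, so $\|\CP e^{i\xi\cdot x}\|_{\CB^0}\le\kappa(1+|\xi|^2)$. Hence $\CP(1-\Delta)^{-1}$ has norm at most $\kappa$ on $\CB^0$, and a Neumann series applies.

(2) For $\Re z>0$, let $F(z)$ solve the equation with coefficients $I+z(A-I)$ and $1+z(c-1)$. By the Lax--Milgram theorem, $F$ is holomorphic and $\|F(z)\|_{H^1(\mu)}\le1$. By part (1), $\|F(z)\|_{\CB^2}\le2$ when $|z|\le1/(4K)$. Since $F(1)=u$, we apply Lemma~\ref{lem:cont} with $z=\frac1{8K}\frac{1+\zeta}{1-\zeta}$ and $\delta=1/(8K)$.
\end{proof}

\section{Proof of the Lower Bounds}\label{sec:lower}

\subsection{Mean-Field Blocks and a Correlation Bound}

A \emph{block} of size $N$ is a group of $N$ coordinates. Let $\phi(x)=\sin x$ or $\phi(x)=e^{ix}$, and give the block the energy
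\[
H_N=-2N|\phi_N|^2,\qquad\phi_N=\frac1N\sum_{j=1}^N\phi(x_j).
\]
We call the block a \emph{bit} in the first case and a \emph{rotor} in the second. In both cases $\|\partial_jH_N\|_*\le4e^2$.

\begin{lemma}\label{lem:block}
There is an absolute constant $r>0$ such that, under the probability measure proportional to $e^{-H_N}$,
\[
\mathbb P\bigl(\bigl||\phi_N|-r\bigr|>\delta\bigr)\le Ce^{-N\delta^2/C}\qquad\text{for all }\delta>0.
\]
\end{lemma}

\begin{proof}
We use the classical Gaussian linearization, as in~\cite{EN}. With $h$ ranging over $\R$ for a bit and over $\R^2=\mathbb C$ for a rotor,
\[
e^{2N|\phi_N|^2}=\mathrm{const}\cdot\int e^{N(h\cdot\phi_N-|h|^2/8)}\dd h.
\]
The measure is therefore a mixture. The variable $h$ has density proportional to $e^{N\Psi(|h|)}$, where $\Psi(\rho)=\log I_0(\rho)-\rho^2/8$ and $I_0$ is the modified Bessel function. Given $h$, the $\phi(x_j)$ are independent and identically distributed, and their mean has modulus $(I_0'/I_0)(|h|)$.

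The product formula $I_0(\rho)=\prod_k(1+\rho^2/j_k^2)$, in which $j_k>0$ and $\sum_kj_k^{-2}=1/4$, gives
\[
\frac{\Psi'(\rho)}\rho=\sum_k\frac2{j_k^2+\rho^2}-\frac14.
\]
This function decreases from $1/4$ to $-1/4$, with negative derivative for $\rho>0$. So $\Psi$ has a unique, nondegenerate maximum at some $\rho_*>0$. Since $\Psi(\rho)\le\rho-\rho^2/8$, it follows that $\Psi(\rho)\le\Psi(\rho_*)-(\rho-\rho_*)^2/C$ for all $\rho\ge0$. The normalizing integral is at least $N^{-1/2}e^{N\Psi(\rho_*)}/C$. Hence $\mathbb P(||h|-\rho_*|>\delta)\le Ce^{-N\delta^2/C}$.

The function $I_0'/I_0$ is Lipschitz. Hoeffding's inequality, applied conditionally on $h$, now gives the claim with $r=(I_0'/I_0)(\rho_*)$.
\end{proof}

The \emph{output} of the block is $\phi_N/r$, written $y$ for a bit and $Y$ for a rotor. Its interaction norm is at most $C$, and each of its first partial derivatives has interaction norm at most $C/N$.

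The \emph{sign} $\sigma=\operatorname{sgn}y$ of a bit is uniform on $\{\pm1\}$. The measure of a rotor is invariant under the rotations $x\mapsto x+t(1,\dots,1)$, which multiply $Y$ by $e^{it}$. Its \emph{phase} $\vartheta=\arg Y\in(-\pi,\pi]$ is therefore uniform. We fix a smooth function $\chi\colon[0,\infty)\to[0,1]$ that vanishes on $[0,1/4]$ and equals $1$ on $[1/2,\infty)$.

Both constructions contain $2m$ bits, with outputs $y_a,y_a'$ and signs $\sigma_a,\sigma_a'$ for $1\le a\le m$. Define
\[
\Pi=\prod_{a=1}^m(-1)^{(1+\sigma_a)(1+\sigma_a')/4}.
\]

\begin{lemma}\label{lem:rank}
Let $X$ denote all coordinates outside the bits, and let $\psi=\psi(X)\in L^2(\mu)$. Suppose that, conditionally on any $X$ with $\psi(X)\ne0$, the $2m$ bits are independent and each sign takes each value with probability at least $1/4$. Then every network $g$ of the form~\eqref{eq:net} with $n$ neurons satisfies
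\[
|\E[g\Pi\psi]|\le\sqrt{2n(7/8)^m}\,\|g\|\,\|\psi\|.
\]
\end{lemma}

\begin{proof}
Fix $X$. Regard $g$ and $\Pi$ as kernels of integral operators between the conditional $L^2$ spaces of the primed and the unprimed bits. Each neuron has rank at most two. So the trace norm of $g$ is at most $\sqrt{2n}$ times its Hilbert--Schmidt norm, which is $\E[g^2\mid X]^{1/2}$.

The operator $\Pi$ is a tensor product of $m$ operators of rank two. In the orthonormal bases of normalized sign indicators, each factor is a $2\times2$ matrix with entries $\pm\sqrt{p_ip_j'}$, exactly one of which is negative. Here $p_\pm$ and $p_\pm'$ are the probabilities of the signs. Its singular values $s_1\ge s_2$ satisfy
\[
s_1^2+s_2^2=1,\qquad s_1s_2=2\sqrt{p_+p_-p_+'p_-'}\ge3/8.
\]
Thus $s_1^2\le7/8$, and the operator norm of $\Pi$ is at most $(7/8)^{m/2}$. It follows that
\[
|\E[g\Pi\mid X]|\le\sqrt{2n(7/8)^m}\,\E[g^2\mid X]^{1/2}.
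\]
Multiply by $|\psi|$, integrate, and apply the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $r'=I_0'(1)/I_0(1)>0$, which is the mean of $e^{ix}$ under the density proportional to $e^{\cos x}$. Put $R_0=\max\{2,1/r,1/r'\}$. The constants in the next lemma do not depend on the number of inputs, and the construction relies on this.

\begin{lemma}\label{lem:gate}
For every $B\colon\{\pm1\}^q\to\{\pm1\}$ there is a real polynomial $P$ such that
\[
|P|\le2\quad\text{and}\quad\sum_{i=1}^q|\partial_iP|\le3\quad\text{on }[-R_0,R_0]^q,
\]
and $|P(y)-B(\sigma)|\le1/20$ whenever $\sigma\in\{\pm1\}^q$ and $|y-\sigma|_\infty\le1/4$.
\end{lemma}

\begin{proof}
The function equal to $B(\sigma)$ on each cube $|y-\sigma|_\infty\le1/2$ is $2$-Lipschitz for the $\ell^\infty$ metric. Extend it to $\R^q$ with the same Lipschitz constant and with values in $[-1,1]$. Mollify at a scale below $1/4$. The result has gradient of $\ell^1$ norm at most $2$, and equals $B(\sigma)$ on the smaller cubes. Approximate it in $C^1([-R_0,R_0]^q)$ by a polynomial.
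\end{proof}

\begin{lemma}\label{lem:filter}
Let $k$ be a large integer and $\alpha_j=1+j/k^2$ for $1\le j\le k$. There are real numbers $\rho_j$ with $\sum_j|\rho_j|\le k^{3k}$ such that $R(\lambda)=\sum_j\rho_j(\alpha_j+\lambda)^{-1}$ satisfies, for all $\lambda\ge0$,
\[
|R(\lambda)|\le e,\qquad\sqrt\lambda\,|R(\lambda)|\le e/k,\qquad|R(\lambda)-1|\le Ck\sqrt\lambda.
\]
\end{lemma}

\begin{proof}
Define a polynomial $Q$ of degree $k-1$ by $Q(\cos t)=\sin(kt)/(k\sin t)$. Then $Q(1)=1$. On $[-1,1]$ we have $|Q|\le1$ and $(1-y^2)Q(y)^2\le k^{-2}$, and Markov's inequality gives $|Q'|\le k^2$. By the Chebyshev recurrence, the absolute values of the coefficients of $Q$ sum to at most $3^k$. Set
\[
R(\lambda)=yQ(y)\prod_{j=1}^k\frac{\alpha_j(1+\lambda)}{\alpha_j+\lambda},\qquad y=\frac1{1+\lambda}.
\]
For $\lambda\ge0$ the product lies in $[1,e^{\min\{1,\lambda\}}]$. Also $\lambda y^2\le1-y^2$ and $1-y\le\lambda$. These facts give the first two bounds. They also give $|R-1|\le C\min\{1,k^2\lambda\}$, which implies the third.

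Finally, $R$ is the quotient of $(\prod_j\alpha_j)(1+\lambda)^{k-1}Q(y)$, a polynomial in $\lambda$ of degree less than $k$, by $\prod_j(\alpha_j+\lambda)$. It therefore has the stated partial fraction form. The poles are at least $k^{-2}$ apart and satisfy $|1+\lambda|\le1$. Hence $|\rho_j|\le e\,3^kk^{2k}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
We choose absolute constants $\ell$, $q$ and $C_0$ below, in this order. Let $m$ be a large power of $q$, and set
\[
N=\lceil C_0\log m\rceil,\qquad k=\lceil N^2\sqrt m\rceil.
\]
The notation $o(1)$ refers to $m\to\infty$.

\medskip\noindent\textbf{Step 1: the energy.}
Consider the following Boolean formula for $\Pi$. At height $1$ there are $2m$ gates, each copying one input. At height $2$ there are $m$ gates, each computing one factor of $\Pi$ from two copies. Above them is a complete $q$-ary tree of gates, each multiplying its $q$ inputs. There are at most $4m$ gates in all.

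Represent the inputs by $2m$ bits of size $N$. Add one rotor of size $mN$, called the \emph{clock}, with output $Y$ and phase $\vartheta$. Define the clock signal
\[
\omega=1-(\Re Y)^{2\ell}.
\]
To each gate $G$ assign $N$ new coordinates $x_{G,j}$ and the polynomial $P_G$ of Lemma~\ref{lem:gate}. Only three different polynomials are used. Define
\[
y_G=\frac1{r'N}\sum_{j=1}^N\sin x_{G,j},\qquad
\Theta_G=\frac\pi2\,\omega\,P_G\bigl((y_{G'})_{G'}\bigr),\qquad
H_G=-\sum_{j=1}^N\cos(x_{G,j}-\Theta_G),
\]
where $G'$ runs over the bits or gates that feed $G$. All outputs of bits and gates lie in $[-R_0,R_0]$.

Let $H$ be the sum of the energies of the bits, the clock and the gates, and let $L=-\Delta+\nabla H\cdot\nabla$. Let $y_{\rm top}$ be the output of the top gate, and put $f=r'y_{\rm top}/e$. Then $\|f\|_*=1$ and $d\le7mN$.

We check (A3). By~\eqref{eq:alg}, $\|\Theta_G\|_*\le C$ and $\|\sin(x_{G,j}-\Theta_G)\|_*\le C$. A coordinate $x_i$ of a bit or a gate occurs in the energy of its own block and in at most one $\Theta_G$, with $\|\partial_i\Theta_G\|_*\le C/N$. A coordinate of the clock occurs in its own energy and in at most $4m$ functions $\Theta_G$, with $\|\partial_i\Theta_G\|_*\le C/(mN)$. Each $H_G$ has $N$ terms. In both cases $\|\partial_iH\|_*\le K_0$, for a constant $K_0\ge2$ independent of $m$ and $N$.

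The substitution $\tilde x_{G,j}=x_{G,j}-\Theta_G$ is triangular, so it is a volume-preserving diffeomorphism of $\T^d$. In the new coordinates $\mu$ is a product measure. The bits and the clock have the laws of Lemma~\ref{lem:block}, and each $\tilde x_{G,j}$ has density proportional to $e^{\cos x}$.

\medskip\noindent\textbf{Step 2: the top gate is correlated with $\Pi$.}
Choose $\ell$ so that a uniform angle $\vartheta$ satisfies $\mathbb P(\cos^{2\ell}\vartheta>1/20)\le1/(20R_0)$. By Lemma~\ref{lem:block}, $\omega\in[9/10,1]$ with probability at least $1-1/(20R_0)-o(1)$.

By Lemma~\ref{lem:block} and Hoeffding's inequality, the following hold outside an event of probability $Cme^{-N/C}$. Every bit has $|y-\sigma|\le1/4$. Every gate has
\[
\Bigl|\frac1{r'N}\sum_je^{i\tilde x_{G,j}}-1\Bigr|\le\frac1{10},
\qquad\text{and hence}\qquad|y_G-\sin\Theta_G|\le\frac1{10}.
\]
We take $C_0$ so large that the quantities $Cme^{-N/C}$, here and in Step~3, are at most $m^{-3}$.

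On these events every gate output is within $1/4$ of its Boolean value $B_G$. Indeed, suppose this holds for the inputs of $G$. Then $\omega P_GB_G\in[0.85,1.05]$, so $|\sin\Theta_G-B_G|\le1/10$ and $|y_G-B_G|\le1/5$. In particular, $y_{\rm top}\Pi\ge3/4$ on these events. Since $|y_{\rm top}|\le R_0$ always, for large $m$ we have
\begin{equation}\label{eq:top}
\E[y_{\rm top}\Pi]\ge1/2.
\end{equation}

\medskip\noindent\textbf{Step 3: filtering preserves the correlation.}
Let $\varphi=R(L)y_{\rm top}$, with $R$ from Lemma~\ref{lem:filter}. The operator $L$ is self-adjoint and $\|L^{1/2}g\|=\|\nabla g\|$. The spectral theorem gives
\begin{equation}\label{eq:phi}
\|\varphi\|\le C,\qquad\|\nabla\varphi\|\le C/k.
\end{equation}
The function $\widetilde\Pi=\Pi\prod_a\chi(|y_a|)\chi(|y_a'|)$ is smooth. By Lemma~\ref{lem:block},
\[
\|\widetilde\Pi-\Pi\|^2+\|\nabla\widetilde\Pi\|^2\le Cme^{-N/C}\le m^{-3}.
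\]
Hence $\|R(L)\widetilde\Pi-\widetilde\Pi\|\le Ck\|\nabla\widetilde\Pi\|=o(1)$, and so $\|R(L)\Pi-\Pi\|=o(1)$. By~\eqref{eq:top},
\begin{equation}\label{eq:corr}
\E[\varphi\Pi]=\langle y_{\rm top},R(L)\Pi\rangle\ge1/2-o(1).
\end{equation}

\medskip\noindent\textbf{Step 4: turning the clock changes $\varphi$ little.}
Let $\Phi_t$ rotate the clock by the angle $t$, keeping the bits and all $\tilde x_{G,j}$ fixed. This flow preserves $\mu$ and $\Pi$. Let $V$ be its velocity field in the original coordinates. Each clock coordinate has velocity $1$, each bit coordinate has velocity $0$, and $x_{G,j}$ has velocity $\dot\Theta_G$.

The quantities $|\omega|$ and $|\dot\omega|$ are bounded in terms of $r$ and $\ell$ only. By Lemma~\ref{lem:gate},
\[
|\dot\Theta_G|\le\pi|\dot\omega|+\frac{3\pi}{2r'}\,|\omega|\max_{G'}|\dot\Theta_{G'}|,
\]
where the maximum is over the gates that feed $G$, and is zero at height $1$. Therefore $|\dot\Theta_G|\le\Lambda^h$ at height $h$, with a constant $\Lambda\ge1$ that does not depend on $q$.

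Choose an integer $q\ge2\Lambda^2$. There are $mq^{-j}$ gates at height $2+j$, so
\[
|V|^2\le mN+N\Bigl(2m\Lambda^2+m\Lambda^4\sum_{j\ge0}(\Lambda^2/q)^j\Bigr)\le CmN.
\]
By~\eqref{eq:phi} and the invariance of $\mu$, for $0\le t\le2\pi$,
\begin{equation}\label{eq:move}
\|\varphi\circ\Phi_t-\varphi\|\le2\pi\|V\cdot\nabla\varphi\|\le C\sqrt{mN}/k\le CN^{-3/2}.
\end{equation}

\medskip\noindent\textbf{Step 5: the correlation persists when the clock is off.}
Let $c_1>0$ be a small absolute constant, and let $D$ be the event $||Y|-1|\le c_1/N$. The clock has size $mN$, so $\mu(D)=1-o(1)$. Let $\psi$ be the indicator of $D\cap\{|\vartheta|\le c_1/N\}$. The average of $\psi\circ\Phi_t$ over $t\in[0,2\pi]$ is $\frac{c_1}{\pi N}\mathbf 1_D$. By invariance,
\[
\E[\varphi\Pi\psi]=\E[(\varphi\circ\Phi_t)\,\Pi\,(\psi\circ\Phi_t)].
\]
Use~\eqref{eq:move}, average over $t$, and apply~\eqref{eq:phi} and~\eqref{eq:corr}. For large $m$ this gives
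\begin{equation}\label{eq:off}
\E[\varphi\Pi\psi]\ge\frac{c_1}{\pi N}\E[\varphi\Pi\mathbf 1_D]-CN^{-3/2}\ge\frac1{CN}.
\end{equation}

We next check the hypothesis of Lemma~\ref{lem:rank}. Fix all \emph{original} coordinates outside the bits, with $\psi=1$. A bit enters $H$ only through its own energy and the energy $H_G$ of its copy gate. The bits are therefore conditionally independent, and the law of each is its block law reweighted by $e^{-H_G}$.

Since $\psi=1$, we have $|\omega|\le Cc_1/N$. As the bit varies, $H_G$ changes by at most $2\pi N|\omega|\le Cc_1$. Choose $c_1$ so that this is at most $\log2$. Each sign then takes each value with conditional probability at least $1/3$.

\medskip\noindent\textbf{Step 6: conclusion.}
Given a small $\eps$, let $m$ be the largest power of $q$ for which $\eps\le k^{-4k}$. Then $\log(1/\eps)$ is comparable to $\sqrt m\log^3m$. Hence
\[
m\ge\frac{\log^2(1/\eps)}{C(\log\log(1/\eps))^6},\qquad d\le7mN\le\log^2(1/\eps).
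\]
For $1\le j\le k$, the function $u^{(j)}=(\alpha_j+L)^{-1}f$ solves an equation of the required type, with $c=\alpha_j$. Let $n=\max_jn_0(u^{(j)},\eps)$.

Since $\varphi=(e/r')\sum_j\rho_ju^{(j)}$, there is a network $g$ with at most $kn$ neurons and $\|g-\varphi\|\le Ck^{-k}$. By~\eqref{eq:phi}, \eqref{eq:off} and Lemma~\ref{lem:rank},
\[
\frac1{CN}\le\E[g\Pi\psi]\le C\sqrt{kn(7/8)^m}.
\]
Thus $n\ge e^{m/C}$, and one of these $k$ equations has the asserted property.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nonrev}(2)}

\begin{proof}
\textbf{Step 1: a transport equation on $\T^2$.}
Let $p(t)$ solve $\dot p_1=\gamma\sin p_2$, $\dot p_2=\gamma\sin p_1$ with $p(0)=p$, and set $U(p)=\int_0^\infty e^{-t}\cos p_1(t)\dd t$. The derivative of the flow is bounded by $e^{\gamma t}\le e^{t/2}$. So $U$ is $C^1$, with $|U|\le1$ and $|\nabla U|\le2$, and
\begin{equation}\label{eq:transport}
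U-\gamma(\sin p_2\,\partial_1U+\sin p_1\,\partial_2U)=\cos p_1.
\end{equation}
For $m\ge2$ define
\[
U_m(p)=\frac1{2\pi}\int_0^{2\pi}U(p_1+t,p_2+t)e^{-imt}\dd t,
\]
and let $\eta$ be its $L^2$ norm for the uniform probability measure on $\T^2$.

The diagonal $p_1=p_2$ is invariant under the flow. On it, $z(t)=e^{ip_1(t)}$ solves $\dot z=\frac\gamma2(z^2-1)$. With $a=\tanh(\gamma t/2)$, the solution is
\[
z(t)=\frac{z(0)-a}{1-az(0)}=-a+(1-a^2)\sum_{j\ge1}a^{j-1}z(0)^j.
\]
Therefore
\[
U_m(0)=\frac12\int_0^\infty e^{-t}(1-a^2)a^{m-1}\dd t\ge C^{-1}(2m)^{-1-1/\gamma}.
\]
For the inequality, restrict to $0\le t-\gamma^{-1}\log(2m)\le1$, where $1/(4m)\le1-a\le1/m$. The function $U_m$ is $2$-Lipschitz, so $\eta\ge U_m(0)^2/C$. Hence $\eta\ge m^{-C_1/\gamma}$ for an absolute constant $C_1\ge1$. We take
\[
m=\lfloor\eps^{-\gamma/(2C_1)}\rfloor,\qquad N=\lceil\eps^{-2}\rceil,
\]
so that $\eta\ge\sqrt\eps$.

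\medskip\noindent\textbf{Step 2: the equation.}
Take $2m$ bits and two rotors, all of size $N$, and let $H$ be the sum of their energies. Then $\mu$ is a product over the blocks, and $d=(2m+2)N\le\eps^{-3}$ for small $\eps$. Let $Y_1,Y_2$ and $\vartheta_1,\vartheta_2$ be the outputs and phases of the rotors. Let $D_j$ be the sum of the partial derivatives in the coordinates of rotor $j$. Define
\[
S=\frac\pi{4m}\sum_{a=1}^m(1+y_a)(1+y_a'),\qquad Z_j=e^{iS}Y_j,
\]
and
\[
v\cdot\nabla=-\gamma\bigl((\Im Z_2)D_1+(\Im Z_1)D_2\bigr),\qquad f=c_0\Re Z_1.
\]
We have $D_1H=D_2H=D_1Z_2=D_2Z_1=0$, so $\nabla\cdot(e^{-H}v)=0$. By~\eqref{eq:alg}, $\|Z_j\|_*\le C$. With $A=I$, $c=1$ and a small absolute constant $c_0>0$, Assumption~\ref{assum} holds and $\|v_i\|_*\le C\gamma$.

\medskip\noindent\textbf{Step 3: comparison with $U$.}
Consider the $C^1$ function
\[
\tilde u=c_0\,\chi(|Y_1|)\chi(|Y_2|)\,U(\vartheta_1+S,\vartheta_2+S).
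\]
The gradients of $Y_1$, $Y_2$ and $S$ have length at most $CN^{-1/2}$, so $|\nabla\tilde u|\le CN^{-1/2}$. We have $D_j\vartheta_j=1$ and $D_j|Y_j|=D_jS=0$. Equation~\eqref{eq:transport} therefore gives
\[
|\tilde u+v\cdot\nabla\tilde u-f|\le C\bigl(\bigl||Y_1|-1\bigr|+\bigl||Y_2|-1\bigr|\bigr).
\]
By Lemma~\ref{lem:block}, the right side has $L^2(\mu)$ norm at most $CN^{-1/2}$. For $w=u-\tilde u$, formula~\eqref{eq:form} yields
\[
\|w\|_{H^1(\mu)}^2=\langle f-\tilde u-v\cdot\nabla\tilde u,w\rangle-\langle\nabla\tilde u,\nabla w\rangle\le CN^{-1/2}\|w\|_{H^1(\mu)}.
\]
Let $S_0$ be obtained from $S$ by replacing each output by its sign. Then $e^{imS_0}=\Pi$, and Lemma~\ref{lem:block} gives $\|S-S_0\|\le CN^{-1/2}$. Removing the cutoffs costs at most $CN^{-1/2}$ as well. Altogether,
\begin{equation}\label{eq:close}
\|u-c_0U(\vartheta_1+S_0,\vartheta_2+S_0)\|\le C\eps.
\end{equation}

\medskip\noindent\textbf{Step 4: conclusion.}
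Put $\psi=\overline{U_m(\vartheta_1,\vartheta_2)}$, so that $\|\psi\|=\eta$. The function $U_m$ is the orthogonal projection of $U$ onto the frequencies with $\xi_1+\xi_2=m$. Integrating first over the two independent uniform phases, we obtain
\[
\E[U(\vartheta_1+S_0,\vartheta_2+S_0)\,\Pi\psi]=\eta^2\,\E[e^{imS_0}\Pi]=\eta^2.
\]
Let $g$ be a network with $n$ neurons and $\|u-g\|\le\eps$. Then $\|g\|\le2$. By~\eqref{eq:close} and Lemma~\ref{lem:rank},
\[
c_0\eta^2-C\eps\eta\le|\E[g\Pi\psi]|\le2\eta\sqrt{2n(7/8)^m}.
\]
Since $\eta\ge\sqrt\eps$, for $\eps<\eps_0(\gamma)$ we conclude that $n\ge C^{-1}\eps\,(8/7)^m\ge\exp(\eps^{-\gamma/C})$.
\end{proof}

\appendix
\section{Examples with Extensive Coefficients}\label{app}

Each model below has $v=0$, $c=1$ and an arbitrary parameter $\beta>0$. By linearity, Theorem~\ref{thm:upper} applies to any smooth source with bounded $\|f\|_*$. Examples are $\cos(x_1-x_2)$ and $d^{-1}\sum_i\cos x_i$.
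\begin{enumerate}[(1)]
\item \emph{XY models.} Let $A=I$ and $H=-\sum_{i<j}J_{ij}\cos(x_i-x_j)$, with $\max_i\sum_j|J_{ij}|\le\beta$. Since $\|\sin(x_i-x_j)\|_*=e^2$ for $i\ne j$, one can take $K=1+e^2\beta$. This is the example in the Introduction.
\item \emph{Compact lattice gauge theory.} Place one angle on each edge of a finite part of $\mathbb Z^D$. Let $A=I$ and $H=-\beta\sum_P\cos x_P$, where $x_P$ is the oriented sum of the four angles around the plaquette $P$. An edge lies in at most $2(D-1)$ plaquettes, so one can take $K=1+2(D-1)e^4\beta$.
\item \emph{Variable mobility.} In either model, replace $A$ by the diagonal matrix with entries $1+\beta(1+\cos(x_i-x_{i+1}))$, with indices modulo $d$. The row sums in (A3) are at most $1+\beta+2e^2\beta$.
\end{enumerate}
In every case $K$ is independent of $d$, and so is the number of neurons in Theorem~\ref{thm:upper}.

\end{document}
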